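# Existence of subdifferential criteria for second-order behaviors of nonsmooth functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider classes of functions that contain zero, are local and closed under suprema, and are invariant under translations, addition of affine functions and the rescalings $f\mapsto s^2f(\cdot/s)$. We determine when such a class has a subdifferential criterion, that is, when membership of a locally Lipschitzian function depends only on its Clarke subdifferential. Suppose that no linear variable is left unconstrained by the class. On a separable superreflexive space, a criterion exists if and only if the locally Lipschitzian members are locally determined, up to constants, by their subdifferentials. On $\mathbb R^n$ this holds if and only if all members are locally Lipschitzian. If the class on $\mathbb R^n$ is also invariant under positive multiples, it holds if and only if all members are separately convex in a common basis. A nontrivial isotropic class on a separable Hilbert space has a criterion exactly when a Dini integral converges, and its members are then approximately convex.

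*Keywords:* Subdifferential criterion; Representation formula; Integration of subdifferentials; Separate convexity; Submonotonicity; Viscosity subsolution

## 1. Introduction

Poliquin [17] proved that a lower semicontinuous (lsc) function on $\mathbb R^n$ is convex exactly when its Clarke subdifferential $\partial_Cf$ is monotone. Correa, Jofré and Thibault [8] extended this to Banach spaces. Theorems of the same form relate quasiconvexity to quasimonotonicity [15], convexity up to a square to hypomonotonicity in Hilbert spaces, and approximate convexity to submonotonicity [10].

Correa, Gajardo and Thibault [7] showed that these criteria are insensitive to the choice of subdifferential. One may replace $\partial_Cf$ by any operator that generates it through a representation formula. For locally Lipschitzian functions on an Asplund space, the basic such formula is

$$\partial_Cf(x)=\overline{co}^{\,w^*}\partial_Lf(x),\tag{1.1}$$

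where $\partial_Lf$ is the limiting Fréchet subdifferential [16].

These results treat one behavior at a time. They do not say which behaviors have a criterion. The difficulty is that essentially different Lipschitzian functions can have the same Clarke subdifferential, as shown by Rockafellar [19] and by Borwein and Wang [5]. Integration theorems [4,14,22] exclude this for certain classes, and such a theorem clearly yields a criterion. The converse is false in general: the class of $1$-Lipschitzian functions has a criterion and no integration theorem.

The purpose of this paper is to decide when a criterion exists for the *second-order behaviors* of Definition 2.1. These include convexity, separate and rank-one convexity, subharmonicity, plurisubharmonicity, and every degenerate elliptic constraint $D^2f\in F$ on $\mathbb R^n$ with $0\in F$. Call a linear functional *inert* if any continuous function of it can be added to the members of the class. When there is no nonzero inert functional, our results are as follows.

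1. On a separable superreflexive space, a criterion exists if and only if the locally Lipschitzian members satisfy an integration theorem (Theorem 3.1).
2. On $\mathbb R^n$, a criterion exists if and only if every member is locally Lipschitzian (Theorem 4.1).
3. For a class on $\mathbb R^n$ invariant under positive multiples, a criterion exists if and only if all members are separately convex in one basis. There is a similar test for semialgebraic constraints (Corollary 4.1).
4. For an isotropic class on a separable Hilbert space, a criterion exists if and only if an explicit integral converges. All members then have submonotone subdifferentials (Theorem 5.1).

We also treat classes with inert functionals. One consequence is a converse of Poliquin's theorem: on a separable Hilbert space, local convexity is the only nontrivial isotropic second-order behavior that is invariant under positive multiples and has a criterion. Classes that are not invariant under the addition of affine functions, such as the quasiconvex functions, are outside our scope.

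Axioms close to ours, and their relation to constraints on the Hessian, are due to Słodkowski [20] and to Harvey and Lawson [12]. The Lipschitz estimate for separately convex functions is classical; see [1] and its references. The new part of the third result is the converse. Comparison with radial functions, which we use in Section 5, is a standard way to obtain regularity of subsolutions [3,13]. In particular, [13] gives sharp Hölder exponents for isotropic cones in finite dimension.

Section 2 introduces behaviors and their elementary properties. Section 3 constructs pairs of functions with the same limiting subdifferential and relates criteria to integration. Section 4 is devoted to finite dimension, and Section 5 to isotropic behaviors.

## 2. Subdifferential criteria and second-order behaviors

Throughout, $X$ is a separable superreflexive real Banach space. We give it an equivalent norm that is uniformly convex and Fréchet differentiable away from the origin [11]. We write $B(x;r)$ for an open ball and $\mathbb B_{X^*}$ for the closed unit ball of $X^*$. For an open set $U$, let $C_u(U)$ be the set of real functions that are uniformly continuous near each point of $U$. In finite dimension this is $C(U)$.

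Let $f$ be locally Lipschitzian. Then $x^*\in\partial_Ff(x)$ means that
$$f(y)\ge f(x)+\langle x^*,y-x\rangle+o(\|y-x\|),$$
and $\partial_Lf(x)$ consists of the weak limits of sequences $x_k^*\in\partial_Ff(x_k)$ with $x_k\to x$. We use (1.1) and the rule $\partial_L(f+g)\subset\partial_Lf+\partial_Lg$ from [16]. The weak topology is metrizable on bounded subsets of $X^*$. Hence, for Lipschitzian $f$, the graph of $\partial_Lf$ is the norm$\times$weak closure of the graph of $\partial_Ff$.

**Definition 2.1.** A *second-order behavior*, or simply a *behavior*, assigns to each open set $U\subset X$ a set $\mathcal B(U)\subset C_u(U)$ of *members*, subject to the following conditions.

- **(B1)** Restrictions of members to open sets are members. A function that is a member near each point of $U$ is a member on $U$.
- **(B2)** The zero function is a member. If $f$ is a member, then so are $f(\cdot+y)+\ell$ and $s^2f(\cdot/s)$, for every $y\in X$, every continuous affine $\ell$ and every $s>0$.
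- **(B3)** If $f\in C_u(U)$ is the pointwise supremum of a family of members on $U$, then $f$ is a member.

The behavior is *homogeneous* if positive multiples of members are members.

The operations in (B2) leave the range of the Hessian unchanged, which explains the name.

**Example 2.1.** The following are behaviors:

- convexity along segments whose directions lie in a prescribed set;
- on a Hilbert space, local convexity of $f+r\|\cdot\|^2$ for a fixed $r\ge0$;
- on $\mathbb R^n$, the continuous viscosity subsolutions of $D^2f\in F$.

In the last example, $F$ is a closed set of symmetric matrices that contains $0$ and is stable under the addition of positive semidefinite matrices. One requires $D^2\varphi(x)\in F$ whenever $\varphi$ is $C^2$ and $f-\varphi$ has a local maximum at $x$; see [9,12].

**Definition 2.2.** A behavior has a *criterion* if, for all locally Lipschitzian $f,g$ on an open set $U$,
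$$g\in\mathcal B(U)\ \text{ and }\ \partial_Cf=\partial_Cg\text{ on }U\quad\Longrightarrow\quad f\in\mathcal B(U).$$
It has a *limiting criterion* if this holds with $\partial_L$ in place of $\partial_C$.

No form is imposed on the criterion. If the implication fails, then no property of $\partial_Cf$ can characterize membership.

From now on a behavior $\mathcal B$ is fixed.

**Lemma 2.1.**

(a) *A function in $C_u(U)$ that is locally a uniform limit of members is a member.*

(b) *The sum of a member and a continuous locally convex function is a member.*

(c) *Let $f$ be a member on $B(x;3r)$ with oscillation at most $M<Lr$. Then*
$$f_L(z)=\sup_{y\in B(x;3r)}[f(y)-L\|y-z\|]$$
*is an $L$-Lipschitzian member on $B(x;2r)$, and $f\le f_L\le\sup f$. If $f$ is uniformly continuous, then $f_L\to f$ uniformly on $B(x;2r)$ as $L\to\infty$.*

**Proof.** If $|f_k-f|\le\varepsilon_k\to0$, then $f=\sup_k(f_k-\varepsilon_k)$. This gives (a). A continuous convex function is a supremum of continuous affine functions, which gives (b). For $z\in B(x;2r)$ we have
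$$f_L(z)=\sup_{\|w\|\le M/L}[f(z+w)-L\|w\|],\tag{2.1}$$
and (c) follows. $\square$

Two subsets of $X^*$ govern the problem.

**Definition 2.3.** A functional $q\in X^*$ is *inert* if $f+\chi\circ q$ is a member for every member $f$ and every continuous $\chi:\mathbb R\to\mathbb R$. Let $N$ be the set of inert functionals, and put
$$W=\{v\in X:\langle q,v\rangle=0\text{ for all }q\in N\}.$$
A function on a convex set $U$ is *constant along $W$* if it is constant on each set $U\cap(x+W)$. We shall need the following property.

- **(I)** If $f$ is a member on an open ball, and $\varphi$ is Lipschitzian and constant along $W$ on that ball, then $f+\varphi$ is a member.

**Definition 2.4.** The set $R$ consists of those $q\in X^*$ for which there exist $r_k\to0^+$, $1$-Lipschitzian members $h_k$ on $B(0;r_k)$, and $q_k\in\partial_Fh_k(0)$ such that
$$h_k(0)=0,\qquad r_k^{-1}\sup|h_k|\to0,\qquad q_k\rightharpoonup q.$$

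Thus $R$ records the slopes that an almost constant member can have. By (B2), using $\lambda$-Lipschitzian members in this definition produces the set $\lambda R$. It follows that $sR\subset R\subset\mathbb B_{X^*}$ for $0\le s\le1$.

**Lemma 2.2.** *The set $N$ is a closed subspace, so $N=W^\perp$. Moreover, $N\cap\mathbb B_{X^*}\subset R$, and (I) holds whenever $\dim N<\infty$.*

**Proof.** Let $q_1,\dots,q_m\in N$, let $f$ be a member, and let $\Phi$ be smooth on an open subset of $\mathbb R^m$. Near any point, $\Phi(q_1,\dots,q_m)+M\sum q_i^2$ is convex for large $M$. Since $f-M\sum q_i^2$ is a member, so is $f+\Phi(q_1,\dots,q_m)$. By approximation, the same holds for continuous $\Phi$.

This shows that $N$ is a subspace. Taking a basis of $N$ proves (I) when $\dim N<\infty$. Closedness of $N$ follows from Lemma 2.1(a). Finally, for $q\in N\cap\mathbb B_{X^*}$, take $r_k=1/k$ and $h_k=k^{-2}\sin(k^2q)$ in Definition 2.4. $\square$

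For the rest of this section, $X$ is a Hilbert space. For a bounded symmetric operator $A$, put $Q_A(x)=\frac12\langle Ax,x\rangle$, and define
$$F=\{A:Q_A\in\mathcal B(X)\}.$$
By Lemma 2.1, $F$ is norm closed, contains $0$, and is stable under the addition of positive semidefinite operators. The next lemma is familiar in finite dimension [12,20].

**Lemma 2.3.**

(a) *A $C^2$ function whose Hessians lie in $F$ is a member.*

(b) *If $f$ is a member, $\varphi$ is $C^2$, and $f-\varphi$ has a local maximum at $x$, then $D^2\varphi(x)\in F$.*

**Proof.** (a) For $\varepsilon>0$, the function $f+\varepsilon\|\cdot\|^2-Q_{D^2f(x)}$ is convex near $x$. Hence $f+\varepsilon\|\cdot\|^2$ is a member. Let $\varepsilon\to0$.

(b) Put $A=D^2\varphi(x)+\varepsilon I$. By (B2) we may assume that $x=0$, $f(0)=0$ and $f\le Q_A$ on $B(0;2r)$. For $\|y\|<r$, the function
$$f(\cdot-y)+Q_A-Q_A(\cdot-y)$$
is a member on $B(0;r)$. It lies below $Q_A$ and equals $Q_A$ at $y$. Thus $Q_A$ is a member on $B(0;r)$ by (B3), and on $X$ by (B1) and (B2). Let $\varepsilon\to0$. $\square$

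For a unit vector $e$, write $P_e=I-e\otimes e$ and define
$$\theta_e(t)=\max\{\theta\in[0,1]:t(P_e-\theta\,e\otimes e)\in F\},\qquad t>0.\tag{2.2}$$
This number measures how much concavity is allowed along $e$ when the curvature across $e$ is $t$. Adding positive multiples of $P_e$ shows that
$$t\longmapsto t\,\theta_e(t)\quad\text{is nondecreasing.}\tag{2.3}$$

## 3. Subdifferential criteria and integration

We first show that a slope from $R$ can be inserted into a member by a small local change. Let $u$ be a Lipschitzian member on an open ball $U$. For $\eta>0$, put
$$c=\eta\|\cdot\|^2,\qquad v=u+c,\qquad \Lambda=\operatorname{Lip}_Uu+\operatorname{Lip}_Uc.$$

**Lemma 3.1.** *Suppose that $\overline B(z;\rho)\subset U$, $p\in\partial_Fv(z)$ and $q\in\lambda R$, where $\lambda>0$. Let $V$ be a weak neighborhood of $p+q$, and let $\gamma>0$. Then there is a $(\Lambda+\lambda+1)$-Lipschitzian member $g$ on $U$ such that*
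$$0\le g-v\le\gamma,\qquad g=v\text{ outside }B(z;\rho),\qquad \partial_Fg(z)\cap V\ne\emptyset.$$

**Proof.** The function $\beta(x)=c(x)-c(z)-\langle c'(z),x-z\rangle$ is nonnegative and is $o(\|x-z\|)$ at $z$. By uniform convexity, it has a positive lower bound on $\{\|x-z\|\ge\rho/2\}$. Choose $m\in\,]0,1/2]$ such that $2m\rho$ is less than this bound and $3m\rho\le\gamma$. Set
$$w(x)=v(x)+\big(2m\|x-z\|-\beta(x)\big)_+\quad\text{on }B(z;\rho),$$
and $w=v$ elsewhere.

We have $w=v$ where $\|x-z\|\ge\rho/2$. On $B(z;\rho)$, the function $w-u$ is the maximum of two convex functions, each with Lipschitz constant at most $\operatorname{Lip}_Uc+1$. Therefore $w$ is a $(\Lambda+1)$-Lipschitzian member, and $0\le w-v\le2m\rho$.

Let $\ell(x)=v(z)+\langle p,x-z\rangle$. There is $r_0\in\,]0,\rho[$ such that
$$w(z)=\ell(z),\qquad w(x)\ge\ell(x)+m\|x-z\|\quad\text{on }B(z;r_0).\tag{3.1}$$
Since $q\in\lambda R$, there are $r<r_0$ and a $\lambda$-Lipschitzian member $h$ on $B(0;r)$ such that $h(0)=0$, $|h|\le mr/4$, and $p+\partial_Fh(0)$ meets $V$. Define
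$$g=\max\{w,\ \ell+h(\cdot-z)+mr/4\}\quad\text{on }B(z;r),$$
and $g=w$ elsewhere.

By (3.1), $g=w$ where $\|x-z\|\ge r/2$, and $0\le g-w\le mr/2$. So $g$ is a member and satisfies the stated bounds. Near $z$ the second term of the maximum is the larger one. Hence $\partial_Fg(z)=p+\partial_Fh(0)$. $\square$

The following proposition is the main construction. The inserted slopes conceal a second perturbation from the limiting subdifferential.

**Proposition 3.1.** *Let $u$ be a Lipschitzian member on an open ball $U$. Let $K\subset\lambda R$ be a closed convex set containing $0$, and let $\varphi$ be Lipschitzian on $U$ with $\partial_C\varphi(x)\subset K$ for all $x$. For every $\varepsilon>0$ there are Lipschitzian functions $f,g$ on $U$ such that*
$$g\in\mathcal B(U),\qquad \partial_Lf=\partial_Lg,\qquad |g-u|\le\varepsilon,\qquad |f-u-\varphi|\le\varepsilon.$$

**Proof.** Fix $\eta>0$ and use the notation introduced before Lemma 3.1.

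(I) *Construction of $g$.* The space $Y=U\times(\Lambda+\lambda+1)\mathbb B_{X^*}$, with the norm$\times$weak topology, has a countable base $(O_k)_{k\ge1}$. Put
$$\Gamma=\{(z,p+q):z\in U,\ p\in\partial_Fv(z),\ q\in K\}\subset Y.$$

We choose disjoint closed balls $D_k$ recursively. At step $k$, look for a point of $O_k\cap\Gamma$ whose first coordinate $z_k$ lies outside the balls already chosen. If there is none, skip the step. Otherwise choose $0<\rho_k\le\eta2^{-k}$ so that $D_k=\overline B(z_k;2\rho_k)$ lies in $U$ and misses the earlier balls. Lemma 3.1 gives a $(\Lambda+\lambda+1)$-Lipschitzian member $g_k$ such that
$$0\le g_k-v\le\rho_k^2,\qquad g_k=v\text{ outside }B(z_k;\rho_k),$$
and $(z_k,z_k^*)\in O_k$ for some $z_k^*\in\partial_Fg_k(z_k)$.

Let $g$ be the supremum of $v$ and all the $g_k$. It is a $(\Lambda+\lambda+1)$-Lipschitzian member, and it equals $g_k$ on $D_k$.

(II) *Construction of $f$.* Put $G_k=U\cap B(z_k;3\rho_k)$ and $G=\bigcup_kG_k$. We flatten $\varphi$ on these sets. Let $\sigma_K\ge0$ be the support function of $K$. Give a step from $a$ to $b$ the cost $0$ if $a,b$ lie in a common $G_k$, and the cost $\sigma_K(b-a)$ otherwise. Let $\psi(x)$ be the infimum of $\varphi(x_0)$ plus the total cost, over all finite chains $x_0,\dots,x_m=x$ in $U$.

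If two steps of a chain lie in the same $G_k$, we may replace them and all intermediate steps by one step of cost zero. So it suffices to consider chains with at most one step in each $G_k$. By Lebourg's mean value theorem [6],
$$\varphi(b)-\varphi(a)\le\sigma_K(b-a)\le\lambda\|b-a\|.$$
Since the diameters of the $G_k$ sum to at most $6\eta$, we obtain
$$\varphi-6\lambda\eta\le\psi\le\varphi.$$
Appending one step to a chain shows that $\psi$ is constant on each $G_k$ and that $\psi(b)-\psi(a)\le\sigma_K(b-a)$. Thus $\psi$ is Lipschitzian and $\partial_C\psi\subset K$.

Set $f=g+\psi$. The two required uniform estimates hold when $\eta$ is small.

(III) *Comparison of the subdifferentials.* On the open set $G$ we have $\partial_Ff=\partial_Fg$. Let $\Sigma$ be their common graph over $G$. It suffices to prove that both Fréchet graphs lie in the closure of $\Sigma$ in $Y$.

Let $x\in U\setminus G$. Then $g(x)=v(x)$. If $g(y)\neq v(y)$, then $y\in B(z_k;\rho_k)$ for some $k$, and
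$$|g(y)-v(y)|\le\rho_k^2\le\|y-x\|^2.$$
So $g-v$ has Fréchet derivative zero at $x$. By the sum rule and the inclusion $0\in K$,
$$\partial_Ff(x)\cup\partial_Fg(x)\subset\partial_Lv(x)+K.$$
Consequently $(x,x^*)\in\overline\Gamma$ for every $x^*$ in the left side.

Let $O_k$ contain $(x,x^*)$. The point $x$ is outside the finitely many closed balls chosen before step $k$. Hence that step was not skipped, and $O_k$ contains the point $(z_k,z_k^*)\in\Sigma$. Therefore $(x,x^*)\in\overline\Sigma$. $\square$

For the converse direction we use two known theorems.

- **Preiss's mean value theorem [18].** Let $h$ be Lipschitzian on an open ball in an Asplund space. For $a,b$ in the ball, $h(b)-h(a)$ is at most the supremum of $\langle h'(x),b-a\rangle$ over the points $x$ of Fréchet differentiability.
- **Uniform affine approximation [2].** If $X$ is superreflexive and $\varepsilon>0$, there is $c(\varepsilon)>0$ with the following property. Every $L$-Lipschitzian real function on a ball of radius $\rho$ is within $\varepsilon Lr$ of a continuous affine function on some sub-ball of radius $r\ge c(\varepsilon)\rho$.

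**Theorem 3.1.** *For a behavior on a separable superreflexive space, the following assertions are equivalent.*

(a) *The behavior has a criterion.*

(b) *The behavior has a limiting criterion.*

(c) *Property (I) holds and $R\subset N$.*

(d) *Property (I) holds and, whenever $f,g$ are locally Lipschitzian on an open convex set, $g$ is a member and $\partial_Cf\subset\partial_Cg$, the function $f-g$ is constant along $W$.*

*In particular, if $N=\{0\}$, a criterion exists if and only if every locally Lipschitzian member on an open convex set is determined up to a constant, among locally Lipschitzian functions, by its Clarke subdifferential.*

**Proof.** (a)$\Rightarrow$(b). This follows from (1.1).

(b)$\Rightarrow$(c). Under (b), the functions $f$ in Proposition 3.1 are members. Letting $\varepsilon\to0$ shows that $u+\varphi$ is a member. By Lemma 2.1, this remains true for every member $u$, Lipschitzian or not.

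Take $K=N\cap\lambda\mathbb B_{X^*}$, which is allowed by Lemma 2.2. A $\lambda$-Lipschitzian function that is constant along $W$ has all its Clarke subgradients in $K$. This proves (I).

Next let $q\in R$ and take $K=[0,\lambda q]$. We find that $\chi\circ q$ can be added to members whenever $\chi$ is $C^1$ and $0\le\chi'\le\lambda$. Here $\lambda$ is arbitrary, and affine functions can also be added. By locally uniform approximation, the conclusion holds for all continuous $\chi$. Hence $q\in N$.

(c)$\Rightarrow$(d). It suffices to work in a ball on which $f$ and $g$ are $L$-Lipschitzian. Suppose that $f-g$ has Fréchet derivative $d$ at $x$, and let $e\in W$ be a unit vector. By Preiss's theorem, it is enough to prove that $\langle d,e\rangle\le0$.

For each $k$, choose $\rho<1/k$ so small that, on $B(x;\rho)$, the function $f-g$ differs from its tangent affine function by at most $c(1/k)\rho/k$. Apply uniform affine approximation to $g$ on this ball. We obtain balls $B(x_k;r_k)$ with $r_k\to0$, and functionals $p_k$ with $\|p_k\|\le2L$, such that both $g-p_k$ and $f-p_k-d$ have oscillation $o(r_k)$ on $B(x_k;r_k)$.

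Lebourg's theorem gives $y_k\in[x_k,x_k+r_ke/2]$ and $y_k^*\in\partial_Cf(y_k)\subset\partial_Cg(y_k)$ with
$$\langle y_k^*-p_k-d,e\rangle\to0.$$
By (1.1), there are $z_k\in B(x_k;3r_k/4)$ and $z_k^*\in\partial_Fg(z_k)$ such that $\langle z_k^*,e\rangle\ge\langle y_k^*,e\rangle-1/k$.

The functions $g(z_k+\cdot)-g(z_k)-p_k$ are $3L$-Lipschitzian members on $B(0;r_k/4)$, and their uniform norms are $o(r_k)$. Hence a subsequence of $z_k^*-p_k$ converges weakly to some $q\in3LR\subset N$. It follows that $\langle d,e\rangle\le\langle q,e\rangle=0$.

(d)$\Rightarrow$(a). Apply (I) to $f=g+(f-g)$ on small balls.

If $N=\{0\}$, then (I) is automatic and $W=X$. This gives the last assertion. $\square$

When a criterion exists, membership can be tested with any operator $\delta f$ that satisfies the representation formula of [7, Definition 2.1].

**Corollary 3.1.** *Suppose that the behavior has a criterion, and let $g$ be a locally Lipschitzian member on an open convex set $U$. Let $f:X\to\mathbb R\cup\{+\infty\}$ be lsc and finite somewhere in $U$. If $\delta f$ satisfies the representation formula in $U$ and $\delta f\subset\partial_Cg$ there, then $f|_U$ is a member.*

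**Proof.** Apply [7, Theorem 3.2(a) and Corollary 3.2] on each ball where $g$ is Lipschitzian. On such a ball, $\partial_Cf\subset\partial_Cg$, and $f$ is either Lipschitzian or identically $+\infty$. Since $U$ is connected, $f$ is locally Lipschitzian on $U$. Now use Theorem 3.1(d). $\square$

Lemma 3.1 also links $R$ to the regularity of members.

**Lemma 3.2.** *If every member is locally Lipschitzian on every line with direction in $W$, then $R\subset N$.*

**Proof.** Suppose that $q\in R\setminus N$, and choose a unit vector $e\in W$ with $\langle q,e\rangle>0$. Take $U=B(0;1)$, $u=0$ and $\eta=1$. For $k\ge1$, apply Lemma 3.1 with
$$z_k=2^{-k}e,\qquad \rho_k=2^{-k-2},\qquad \gamma=2^{-k},\qquad p=v'(z_k),$$
and with the functional $kq\in kR$. We obtain members $g_k$ and subgradients $z_k^*\in\partial_Fg_k(z_k)$ such that $\langle z_k^*,e\rangle\to\infty$.

The balls $B(z_k;\rho_k)$ are disjoint. Hence $g=\sup_kg_k=v+\sum_k(g_k-v)$ is uniformly continuous, and so it is a member. Since $z_k^*\in\partial_Fg(z_k)$, its restriction to $\mathbb Re$ is not Lipschitzian near $0$. $\square$

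## 4. Subdifferential criteria and Lipschitzian behavior in finite dimension

In this section $X=\mathbb R^n$ with the Euclidean norm, so (I) is automatic. We identify $X^*$ with $X$, and denote by $\pi$ and $\pi'$ the orthogonal projections onto $W$ and $N$. The first lemma removes the inert variables; compare [12, Appendix A].

**Lemma 4.1.** *If $f$ is a member on $B(0;r)$, then so is $f\circ\pi$.*

**Proof.** Fix $a\in B(0;r)$ and a small $\rho>0$ with $\overline B(\pi a;2\rho)\subset B(0;r)$. For $x\in B(a;\rho)$, put
$$f_k(x)=\max\{f(x+z)-k\|\pi'(x+z)\|:z\in N,\ \|z+\pi'a\|\le\rho\}.$$
These functions are members by (I), (B2) and (B3). The choice $z=-\pi'x$ gives $f_k(x)\ge f(\pi x)$. Since $x+z=\pi x+\pi'(x+z)$, uniform continuity of $f$ on $\overline B(\pi a;2\rho)$ shows that $f_k\to f\circ\pi$ uniformly. $\square$

**Theorem 4.1.** *For a behavior on $\mathbb R^n$, the following assertions are equivalent.*

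(a) *The behavior has a criterion.*

(b) *Every member is locally Lipschitzian on every line with direction in $W$.*

(c) *There is a constant $C$ such that every member $f$ on a ball $B(x;4r)$ satisfies*
$$|f(b)-f(a)|\le C\Big(\frac1r\operatorname*{osc}_{B(x;4r)}f+r\Big)\|b-a\|\tag{4.1}$$
*for all $a,b\in B(x;r)$ with $b-a\in W$.*

*In particular, if $N=\{0\}$, a criterion exists if and only if all members are locally Lipschitzian.*

**Proof.** The implication (c)$\Rightarrow$(b) is clear, and (b)$\Rightarrow$(a) follows from Lemma 3.2 and Theorem 3.1.

Suppose that (c) fails. For each $k\ge2$ there are $f,x,r,a,b$ as in (c), with finite oscillation $M$, such that
$$f(b)-f(a)>L\|b-a\|,\qquad\text{where } L=k(M/r+r).$$
By Lemma 4.1, $\tilde f(z)=f(a+\pi z)$ is a member on $B(0;3r)$. Let $h=\tilde f_L$ on $B(0;2r)$. This is an $L$-Lipschitzian member with oscillation at most $M$. By (2.1), it depends only on $\pi z$.

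We have $h(0)\ge f(b)-L\|b-a\|>\tilde f(0)$. Hence the supremum in (2.1) at $z=0$ is attained at some $w$ with $0<\|w\|<r$, and
$$h(w)\ge\tilde f(w)=h(0)+L\|w\|.$$
So the least Lipschitz constant of $h$ on $B(0;r)$ is $L$. By Rademacher's theorem, there is $z_0\in B(0;r)$ with $\|\nabla h(z_0)\|\ge L/2$. This gradient belongs to $W$.

Put $r_k=r/L\le1/k$ and
$$h_k(z)=L^{-2}\big(h(z_0+Lz)-h(z_0)\big),\qquad z\in B(0;r_k).$$
Then $h_k$ is a $1$-Lipschitzian member and $|h_k|\le M/L^2\le r_k/k$. A cluster point of the gradients $\nabla h_k(0)$ is a nonzero element of $R\cap W$. Thus $R\not\subset N$, and (a) fails. $\square$

We now look for a test in terms of $F$. Define two sets of unit vectors:
$$E_0=\Big\{e:\int_1^\infty\sqrt{\theta_e(t)}\,\frac{dt}t<\infty\Big\},\qquad E_1=\Big\{e:\liminf_{t\to\infty}\theta_e(t)=0\Big\}.$$

We have $E_0\subset E_1\subset W$. For the second inclusion, suppose that $q\in N$ and $\langle q,e\rangle=1$. If $x=\tau e+y$ with $y\perp e$, then $\tau^2\le2\langle q,x\rangle^2+2\|q\|^2\|y\|^2$. With $\theta=1/(2\|q\|^2)$, this gives
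$$t(P_e-\theta\,e\otimes e)\ge-2t\theta\,q\otimes q\in F$$
for all $t>0$. Hence $e\notin E_1$.

The first part of the next lemma is a quantitative form of the cylinder argument in [12, Proposition 2.6].

**Lemma 4.2.** *Let $h$ be a $1$-Lipschitzian member on $B(0;r)$, and let $e$ be a unit vector.*

(a) *If $0<s\le r/4$ and*
$$d:=\frac1s\Big(h(se)-\frac{h(0)+h(2se)}2\Big)>0,$$
*then $\theta_e\big(8/(ds)\big)\ge d^2/8$.*

(b) *Every $q\in\partial_Fh(0)$ satisfies*
$$\langle q,e\rangle\le\frac{h(re/2)-h(0)}{r/2}+33\int_{1/r}^\infty\sqrt{\theta_e(t)}\,\frac{dt}t.$$

**Proof.** (a) Note that $d\le1$, and put $t=8/(ds)$. Subtract an affine function of $\langle e,\cdot\rangle$ so that $h(0)=h(2se)=0$. The new function is $2$-Lipschitzian along $e$ and $1$-Lipschitzian across $e$. On the cylinder $|\tau|\le s$, $y\perp e$, $\|y\|\le s$, consider
$$\Phi(\tau,y)=h((s+\tau)e+y)+\frac d{2s}\tau^2-\frac t2\|y\|^2.$$
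We have $\Phi(0,0)=ds$. If $|\tau|=s$, then $\Phi\le ds/2+1/(2t)<ds$. If $\|y\|=s$, then $\Phi\le3s+s/2-4s<0$. So $\Phi$ has an interior maximum. Lemma 2.3(b) gives $tP_e-(d/s)\,e\otimes e\in F$, which is the assertion.

(b) Let $s_j=2^{-j}r$ and $\Delta_j=(h(s_je)-h(0))/s_j$. For $j\ge2$, the difference $d_j=\Delta_j-\Delta_{j-1}$ is the quantity $d$ in (a) with $s=s_j$. Hence
$$\langle q,e\rangle\le\liminf_j\Delta_j\le\Delta_1+\sum_{d_j>0}d_j.$$

When $d_j>0$, put $t_j=8/(d_js_j)\ge8/s_j$. Group these indices according to the integer $i$ for which $2^i\le t_j<2^{i+1}$. Each group is finite. If $l$ is the last index of a group, then $d_j\le2^{j-l+1}d_l$ throughout that group. The group therefore contributes at most $4d_l$.

By (a) and (2.3), $\theta_e\ge d_l^2/32$ on $[2^{i+1},2^{i+2}]$. Thus
$$4d_l\le\frac{4\sqrt{32}}{\log2}\int_{2^{i+1}}^{2^{i+2}}\sqrt{\theta_e(t)}\,\frac{dt}t.$$
The constant is less than $33$, and $2^{i+1}>1/r$. Summing over the groups proves (b). $\square$

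**Theorem 4.2.** *Consider a behavior on $\mathbb R^n$.*

(a) *If $E_0$ spans $W$, then the behavior has a criterion.*

(b) *If the behavior has a criterion, then $E_1$ spans $W$.*

**Proof.** (a) Apply Lemma 4.2(b), with $\pm e\in E_0$, to the functions in Definition 2.4. This gives $R\perp E_0$. Hence $R\subset W^\perp=N$, and Theorem 3.1 applies.

(b) Suppose that a unit vector $q\in W$ is orthogonal to $E_1$. We show that (4.1) fails. The idea is to tilt the cone $\|x\|$ towards $q$ at successively smaller scales, while losing much less in its opening than we gain in slope.

(I) *One step.* Fix $\kappa>0$. Choose smooth functions $\chi,\beta$ on $[0,\infty[$ such that:

- $\chi=1$ on $[0,1]$ and $\chi=0$ on $[2,\infty[$;
- $\beta$ is convex, $\beta'=-1$ on $[0,1/2]$, $\beta''>0$ on $[1,2]$, and $\beta=0$ on $[3,\infty[$.

Put
$$\Psi(x)=\chi(\|x\|)\langle q,x\rangle+\kappa\beta(\|x\|),\qquad H_\varepsilon=\|\cdot\|+\varepsilon\Psi.$$
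We claim that, for some $\varepsilon\in\,]0,1/\kappa[$, the function $tH_\varepsilon$ is a member for all large $t$.

For $\varepsilon<1/\kappa$, the function $H_\varepsilon$ is locally convex outside the annulus $1\le\|x\|\le2$. By Lemma 2.3(a), it suffices to check that $tD^2H_\varepsilon\in F$ on this annulus. Write $x=\rho e$ with $\|e\|=1$, and let $M$ bound $\|D^2\Psi\|$ on the annulus. Then
$$D^2H_\varepsilon(x)=\rho^{-1}P_e+\varepsilon D^2\Psi(x),$$
$$\langle D^2\Psi(x)e,e\rangle=\langle q,e\rangle(\rho\chi(\rho))''+\kappa\beta''(\rho).$$

Choose $\alpha,c_0>0$ so that the last expression is at least $c_0$ whenever $|\langle q,e\rangle|\le\alpha$. At such points, for $\xi=\tau e+y$ with $y\perp e$,
$$\langle D^2H_\varepsilon(x)\xi,\xi\rangle\ge\tfrac12\|y\|^2+\varepsilon\big(c_0\tau^2-2M|\tau|\|y\|-M\|y\|^2\big).$$
This is nonnegative as soon as $\varepsilon(M+M^2/c_0)\le1/2$.

The remaining directions lie in the compact set $S=\{e:\|e\|=1,\ |\langle q,e\rangle|\ge\alpha\}$, which misses $E_1$. If $A$ is symmetric and $\|A\|\le\gamma<1$, then
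$$P_e+A\ge(1-\gamma)P_e-\gamma\,e\otimes e.$$
Since $\liminf_{t\to\infty}\theta_e(t)>0$ for $e\in S$, each such $e$ has constants $\gamma,T>0$ for which
$$t(P_e+A)\in F\qquad\text{whenever }t\ge T\text{ and }\|A\|\le\gamma.\tag{4.2}$$
With $\gamma/2$ in place of $\gamma$, this also holds for all nearby directions. By compactness, $\gamma$ and $T$ can be chosen uniformly on $S$. If $2\varepsilon M\le\gamma$ and $t\ge2T$, then (4.2) gives $tD^2H_\varepsilon(x)\in F$ for $e\in S$. This proves the claim.

(II) *Iteration.* Fix such an $\varepsilon$. For each $m>0$, the function
$$s^2\,\frac ms\,H_\varepsilon(x/s)=m\|x\|+m\varepsilon s\Psi(x/s)\tag{4.3}$$
is a member for all sufficiently small $s>0$. The last term vanishes outside $B(0;3s)$ and is uniformly $O(s)$. Near $0$ it equals $m\varepsilon(\langle q,x\rangle-\kappa\|x\|)$ plus a constant.

Put $m_j=(1-\varepsilon\kappa)^j$ and $f_0=\|\cdot\|$. Suppose that $f_j$ is a member on $\mathbb R^n$, that $|f_j-f_0|\le1-2^{-j}$, and that near $0$
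$$f_j(x)=m_j\|x\|+\frac{1-m_j}\kappa\langle q,x\rangle+\text{constant}.$$
By (4.3), (B1) and (B2), the function $f_{j+1}=f_j+m_j\varepsilon s\Psi(\cdot/s)$ has the corresponding properties when $s$ is small.

Every $f_j$ has oscillation at most $6$ on $B(0;4)$. Its directional derivative at $0$ along $q$ tends to $1/\kappa$. So (4.1), with $r=1$, would give $1/\kappa\le7C$. Since $\kappa>0$ was arbitrary, no such $C$ exists. $\square$

In general we do not decide from $F$ the cases in which $E_1$ spans $W$ and $E_0$ does not. Theorem 4.1 still applies to them. These cases do not occur for homogeneous or semialgebraic behaviors.

**Corollary 4.1.** *Suppose that a behavior on $\mathbb R^n$ is homogeneous, or that its set $F$ is semialgebraic. Then it has a criterion if and only if $E_1$ spans $W$.*

*In the homogeneous case, $E_1$ is the set of unit directions along which all members are convex. Thus, for a homogeneous behavior on $\mathbb R^n$ with $N=\{0\}$, the following assertions are equivalent:*

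(a) *the behavior has a criterion;*

(b) *all members are locally Lipschitzian;*

(c) *there is a basis of $\mathbb R^n$ in which all members are separately convex.*

**Proof.** In the homogeneous case, $\theta_e$ is constant. In the semialgebraic case, it has a limit at infinity, and it is $O(t^{-a})$ for some $a>0$ if this limit is zero. In both cases $E_0=E_1$, and Theorem 4.2 applies.

Suppose that the behavior is homogeneous. If $\theta_e>0$, some quadratic member is not convex along $e$. If $\theta_e=0$, then Lemma 4.2(a), applied to translates and multiples, shows that Lipschitzian members are locally midpoint convex along $e$. They are therefore convex along $e$, and Lemma 2.1(c) extends this to all members. The last assertion now follows from Theorem 4.1. $\square$

**Example 4.1.** Subharmonicity on $\mathbb R^n$, $n\ge2$, and plurisubharmonicity on $\mathbb C^n$ have no nonzero inert functional and no direction of convexity. Neither has a criterion.

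On $\mathbb R^2$, convexity in $x_1$ has a criterion, and so does separate convexity. Consider the intermediate class
$$\partial_{11}f\ge0,\qquad \Delta f\ge0.$$
Here $N=\{0\}$, because $-q\otimes q\notin F$ for $q\ne0$. The set $F$ contains $\operatorname{diag}(1,-1)$ and every symmetric matrix with zero diagonal, so $E_1=\{\pm(1,0)\}$. This class has no criterion, and it contains a continuous function that is not locally Lipschitzian.

**Remark 4.1.** Suppose that the behavior is the class of subsolutions of $D^2f\in F$, that $N=\{0\}$, and that a criterion exists. One criterion can then be written down. For locally Lipschitzian $f$, put
$$m(x,y)=\int_0^1\min\{\langle x^*,y-x\rangle:x^*\in\partial_Cf(x+t(y-x))\}\,dt.$$
Then $f$ is a member if and only if, for all $x$, $p$ and symmetric $A$,
$$m(x,y)\le\langle p,y-x\rangle+Q_A(y-x)\ \text{ for all }y\text{ near }x\quad\Longrightarrow\quad A\in F.$$
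Sufficiency follows from $m(x,y)\le f(y)-f(x)$. Conversely, let $f$ be a member. Applying (4.1) to $f$ minus its tangent shows that $\partial_Cf$ is a singleton at each point of differentiability. By Rademacher's theorem and polar coordinates, $m(x,y)=f(y)-f(x)$ for almost every $y$ near $x$. Necessity now follows from the continuity of $f$.

## 5. The isotropic case

Let $X$ be a separable Hilbert space, of finite or infinite dimension. A behavior is *isotropic* if it is invariant under the linear isometries of $X$ onto itself. It is *trivial* if $\mathcal B(U)=C_u(U)$ for every $U$. For an isotropic behavior, the function in (2.2) does not depend on $e$, and we denote it by $\theta$.

**Lemma 5.1.** *Let $r,T>0$, and let $\vartheta:[T,\infty[\,\to[0,1/2]$ be continuous. There are a decreasing bijection $\rho:[T,\infty[\,\to\,]0,r]$ and a continuous increasing concave function $\psi$ on $[0,r]$, of class $C^2$ on $]0,r]$, such that $\psi(0)=0$ and*
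$$\psi'(\rho(t))=Tr\exp\int_T^t\frac{\vartheta(\tau)}{1+\vartheta(\tau)}\,\frac{d\tau}\tau.\tag{5.1}$$
*For each unit vector $e$, the Hessian of $\psi(\|\cdot\|)$ at $\rho(t)e$ is $t(P_e-\vartheta(t)\,e\otimes e)$.*

**Proof.** Define
$$\rho(t)=r\exp\Big(-\int_T^t\frac{d\tau}{\tau(1+\vartheta(\tau))}\Big),\qquad \psi'(\rho(t))=t\rho(t).$$
This gives (5.1). Differentiation gives $\psi''(\rho(t))=-t\vartheta(t)$, and hence the formula for the Hessian. Since $\rho\psi''(\rho)\ge-\psi'(\rho)/2$, the function $\sqrt\rho\,\psi'(\rho)$ is nondecreasing. Thus $\psi'$ is integrable at $0$, and we may set $\psi(0)=0$. $\square$

We shall also use Stegall's principle [21]. A bounded continuous function on a closed ball of a Hilbert space attains its maximum after the addition of a suitable linear functional of arbitrarily small norm.

**Theorem 5.1.** *For a nontrivial isotropic behavior on a separable Hilbert space, the following assertions are equivalent.*

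(a) *The behavior has a criterion.*

(b) $\displaystyle\int_1^\infty\theta(t)\,\frac{dt}t<\infty$.

(c) *Every member is locally Lipschitzian.*

(d) *Every member is locally Lipschitzian and has a submonotone Clarke subdifferential.*

Submonotonicity means that, for each $x_0$ and $\varepsilon>0$, one has $\langle x^*-y^*,x-y\rangle\ge-\varepsilon\|x-y\|$ for all subgradients $x^*,y^*$ at points $x,y$ near $x_0$. For locally Lipschitzian functions it is equivalent to approximate convexity [10].

**Proof.** Introduce the continuous functions
$$\vartheta_-(t)=\frac1{2t}\int_{t/2}^t\theta(\tau)\,d\tau,\qquad \vartheta_+(t)=\frac1t+\frac2t\int_t^{2t}\theta(\tau)\,d\tau.$$
By (2.3), $\vartheta_-\le\theta<\vartheta_+$, and clearly $\vartheta_-\le1/4$. By Fubini's theorem, each of the integrals $\int_1^\infty\vartheta_\pm(t)\,dt/t$ converges if and only if (b) holds.

(a)$\Rightarrow$(b). By isotropy, $N$ is $\{0\}$ or $X$. In the second case, (I) would make every Lipschitzian function a member. The behavior would then be trivial by approximation. So $N=\{0\}$, and Theorem 3.1 gives $R=\{0\}$.

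Suppose that (b) fails. Apply Lemma 5.1 with $\vartheta_-$, $T=1$ and $r=2$. Then $\psi'(a)\to\infty$ as $a\to0^+$. By Lemma 2.3(a), $\psi(\|\cdot\|)$ is a member on $B(0;2)\setminus\{0\}$. It is a member on $B(0;2)$ as well, being the uniform limit of the members $\max\{\psi(\|\cdot\|),\varepsilon\}$.

For $0<a<1$, the function
$$\psi(\|x\|+a)=\sup_{\|y\|\le a}\psi(\|x+y\|)$$
is a member on $B(0;1)$. Put $s=1/\psi'(a)$ and
$$h_a(x)=s^2\big(\psi(\|x\|/s+a)-\psi(a)\big),\qquad x\in B(0;s).$$
This is a $1$-Lipschitzian member with $|h_a|\le s^2\psi(2)$ and $\partial_Fh_a(0)=\mathbb B_{X^*}$. Letting $a\to0^+$ gives $R=\mathbb B_{X^*}$, a contradiction.

(b)$\Rightarrow$(d). We have $\vartheta_+(t)\le1/t+4\int_t^{2t}\theta(\tau)\,d\tau/\tau\to0$. Choose $T_0$ with $\vartheta_+\le1/2$ on $[T_0,\infty[$, and put
$$J(T)=\exp\int_T^\infty\vartheta_+(t)\,\frac{dt}t.$$
The function $J$ decreases to $1$.

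Let $f$ be a member near $\overline B(x;r)$ that is bounded on this ball. Suppose that $f\le f(x)+mr$ on its boundary and that $m/r\ge T_0$. We claim that
$$f(y)-f(x)\le mJ(m/r)\|y-x\|\qquad\text{for }\|y-x\|\le r.\tag{5.2}$$
Apply Lemma 5.1 with $\vartheta_+$ and $T=m/r$. By (5.1), $m\le\psi'\le mJ(m/r)$. The function $f-f(x)-\psi(\|\cdot-x\|)$ is therefore nonpositive at the center and on the boundary. If it were positive somewhere, Stegall's principle would give a small linear perturbation whose maximum is attained in the punctured open ball. Lemma 2.3(b) would then give $\vartheta_+(t)\le\theta(t)$ for some $t$, which is impossible. This proves (5.2).

Taking $r$ small and $m$ large in (5.2) shows that every member is locally Lipschitzian.

Now let $f$ be an $L$-Lipschitzian member on $B(x_0;3r_0)$. Take distinct $x,y\in B(x_0;r_0)$, and write $y=x+re$ with $\|e\|=1$. For $\mu\ge2L$, put
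$$m=\mu+\frac{f(y)-f(x)}r+\frac{L^2}{2\mu}\in[\mu/2,2\mu].$$
For every unit vector $z$,
$$\frac{f(x+rz)-f(x)}r+\mu\langle e,z\rangle\le\frac{f(y)-f(x)}r+L\|z-e\|+\mu-\frac\mu2\|z-e\|^2\le m.$$
If $\mu/(2r)\ge T_0$, we may therefore apply (5.2) to $f+\mu\langle e,\cdot\rangle$. It gives $\langle x^*,e\rangle+\mu\le mJ(m/r)$ for $x^*\in\partial_Ff(x)$. Consequently,
$$\langle x^*,y-x\rangle\le f(y)-f(x)+r\Big[\frac{L^2}{2\mu}+2\mu\Big(J\Big(\frac\mu{2r}\Big)-1\Big)\Big].\tag{5.3}$$
By (1.1), this extends to $x^*\in\partial_Cf(x)$ whenever $\mu/(2r)>T_0$. The bracket becomes arbitrarily small if we first choose $\mu$ large and then restrict to small $r$. Adding (5.3) to the inequality with $x$ and $y$ interchanged proves submonotonicity.

(d)$\Rightarrow$(c). This is immediate.

(c)$\Rightarrow$(a). If $q$ is inert, then $|q|^{1/2}$ is a member, so (c) forces $q=0$. Thus (I) holds. Lemma 3.2 and Theorem 3.1 now give (a). $\square$

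**Example 5.1.** Let $n\ge2$ and $a>0$, and put $\omega(t)=t/\log^a(e^{a+1}+t)$, which is nondecreasing for $t\ge0$. Consider the subsolutions on $\mathbb R^n$ of
$$\lambda_{\min}(D^2f)\ge-\omega\big(\lambda_{\max}(D^2f)_+\big).$$
Here $\theta(t)=\omega(t)/t$. The class has a criterion if and only if $a>1$.

We finish with the converse of Poliquin's theorem announced in the introduction.

**Corollary 5.1.** *On a separable Hilbert space, local convexity is the only nontrivial homogeneous isotropic behavior that has a criterion.*

**Proof.** Local convexity has a criterion by [8]. Conversely, consider a behavior as in the statement, and let $f$ be a member. By Theorem 5.1, $f$ is $L$-Lipschitzian on some ball $B(x_0;3r_0)$ around any given point.

Apply (5.3) to $tf$, with $tL$ and $t\mu$ in place of $L$ and $\mu$, and divide by $t$. Letting $t\to\infty$ and then $\mu\to\infty$ gives
$$\langle x^*,y-x\rangle\le f(y)-f(x)\qquad\text{for }x,y\in B(x_0;r_0),\ x^*\in\partial_Cf(x).$$
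Since $\partial_Cf$ has nonempty values, $f$ is convex on this ball. On the other hand, every continuous locally convex function is a member by Lemma 2.1(b). $\square$
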